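\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\head}[1]{\vskip 0.3cm\noindent{\bf #1}}
\newcommand{\sub}[1]{\vskip 0.2cm\noindent{\it #1}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{The top eigenvalue of large Cauchy random matrices:\\ an exact series for every $\beta>0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We obtain an explicit series for the limiting distribution of the largest eigenvalue of the Cauchy ensemble, for any Dyson index $\beta>0$. More generally, the series gives the law of the number of points of the ${\rm Sine}_\beta$ process in an interval of any length $s$, and hence its level spacing distribution and pair correlation. It runs over the powers $s^{k+\beta k(k-1)/2+n}$. Each coefficient is a product of Gamma functions, a trigonometric factor and a finite sum over pairs of Young diagrams. At rational $\beta$ the coefficients may have poles, which cancel between equal powers and can leave logarithms. The series converges absolutely for all $s$ unless $\beta$ is a Liouville number. For every $\beta>0$ it converges faster than exponentially along explicit cutoffs, and for a dense set of $\beta$ such cutoffs are necessary.
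\end{abstract}

The largest eigenvalue of a random matrix is one of the few maxima of strongly correlated variables whose law can sometimes be written down exactly. For Gaussian matrices the answer is given by the Tracy--Widom distributions \cite{TW}. The simplest rotationally invariant model with heavy tails is the Cauchy ensemble, whose eigenvalues have the joint density
\begin{equation}\label{jpdf}
P_{\rm joint}(\lambda_1,\dots,\lambda_N)\propto\prod_{j=1}^N(1+\lambda_j^2)^{-\beta(N-1)/2-1}\prod_{i<j}|\lambda_i-\lambda_j|^\beta .
\end{equation}
The values $\beta=1,2,4$ correspond to real, complex and quaternionic matrices, and \eqref{jpdf} defines a Coulomb gas for all $\beta>0$. Majumdar, Schehr, Villamaina and Vivo \cite{MSVV} computed the two large deviation tails of $\lambda_{\max}$ for any $\beta$, and inferred from them the tails of the limiting density $f_\beta$ of $\lambda_{\max}/N$. They left open the problem of finding $f_\beta$ itself for $\beta\neq2$.

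This problem has an older form. The substitution $\lambda_j=\cot(\phi_j/2)$ turns \eqref{jpdf} into Dyson's circular ensemble \cite{Dyson}, with weight $\prod_{i<j}|e^{i\phi_i}-e^{i\phi_j}|^\beta$ on $(0,2\pi)^N$. We write $\langle\cdot\rangle_N$ for the corresponding average. The points $N\phi_j/2\pi$, extended periodically, converge in law to the stationary ${\rm Sine}_\beta$ process of unit density \cite{KS,VV,Nakano}. If $\mathcal N(s)$ is its number of points in $[0,s]$, then for $x>0$
\begin{equation}\label{link}
F_\beta(x):=\lim_{N\to\infty}\mathbb P(\lambda_{\max}\le Nx)=E_\beta\Big(0,\frac1{\pi x}\Big),\qquad E_\beta(\xi,s):=\mathbb E\,\xi^{\mathcal N(s)},
\end{equation}
and $f_\beta=F_\beta'$. To find $f_\beta$ is therefore to find the level spacing distribution of Dyson's gas at an arbitrary temperature. What is known about $E_\beta$?
\begin{itemize}
\item {\bf Special values of $\beta$:} for $\beta=1,2,4$ it is given by Fredholm determinants \cite{Mehta} and by a Painlev\'e V transcendent \cite{JMMS}; see \cite{WF} for the Cauchy ensemble at $\beta=2$. For even $\beta$ all correlation functions are generalized hypergeometric functions \cite[Ch.~13]{Forrester}. For rational $\beta$ there is a multiple integral for the pair correlation \cite{Ha}.
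\item {\bf General $\beta$:} the count $\mathcal N(s)$ is the limiting value of a diffusion \cite{KS,VV}, and the correlation functions are expectations of random functionals \cite{QV,AN}. The explicit results concern mainly the limit $s\to\infty$ \cite{VV2}, where the multiplicative constants have recently been determined \cite{gap,count}.
\end{itemize}

Here we give an explicit formula for $E_\beta(\xi,s)$, for all $\beta>0$ and all $s$. It builds on two lines of work.
\begin{enumerate}
\item[1)] At finite $N$, Selberg integrals with one moving point satisfy a differential equation of order $N+1$, whose connection coefficients are trigonometric \cite{DF,FR}. This has been applied to extreme eigenvalues of finite ensembles in \cite{FK}.
\item[2)] The local solutions of this equation are conformal blocks \cite{DF,MMS}, and by the AGT correspondence \cite{AGT,AFLT} these are Nekrasov's sums over pairs of Young diagrams \cite{Nekrasov}. For $\beta=2$, Gamayun, Iorgov and Lisovyy wrote the sine kernel determinant as a series of such sums \cite{GIL}; see also \cite{LNR}.
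\end{enumerate}
Our formula deforms that of \cite{GIL} to all $\beta$. No determinant or Painlev\'e equation is used. We solve the connection problem on the circle and then control the limit $N\to\infty$ in the presence of small denominators. The case of the AGT correspondence that we need is proved along the way.

\head{Summary of new results:} Put
\[
\theta=\beta/2,\qquad d_k=k+\theta k(k-1),\qquad g_j=\Gamma(1+j\theta).
\]
For each $k\ge2$ the formula has three ingredients. The first is the constant
\begin{equation}\label{B}
B_k=\frac{(\pi\beta)^{\theta k(k-1)}}{k!}\prod_{j=0}^{k-1}\frac{g_j^3\,g_{j+1}}{g_{k+j}\,\Gamma(2+(k+j-1)\theta)} .
\end{equation}
The second is a monic polynomial of degree $k$ in $\xi$. With $[z^k]$ denoting a Taylor coefficient,
\begin{equation}\label{T}
T_k(\xi)=\frac{[z^k]\,\big(p_k(z)^2/p_k(\xi z)\big)}{[z^k]\,\big(1/p_k(z)\big)},\qquad p_k(z)=\prod_{j=1}^{k-1}\big(1-e^{i\pi\theta(k-2j)}z\big).
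\end{equation}
For instance, $T_2=(\xi-1)^2$ and $T_3=(\xi-1)^2(\xi-1/\cos\pi\beta)$.

The third involves pairs $Y=(Y^1,Y^2)$ of Young diagrams. Let $Y^r_i$ and $\tilde Y^r_j$ be the lengths of row $i$ and column $j$ of $Y^r$. Given numbers $a_1,a_2$, we attach to a box $\square=(i,j)$ of $Y^r$ the quantities
\begin{equation}\label{ch}
c(\square)=a_r+j-1-\theta(i-1),\qquad h_{r'}(\square)=a_r-a_{r'}+Y^r_i-j+1+\theta(\tilde Y^{r'}_j-i).
\end{equation}
Products over $\square$ run over the boxes of both diagrams. Define
\begin{equation}\label{Z}
H(Y)=\prod_\square\prod_{r'}h_{r'}\,(h_{r'}+\theta-1),\qquad Z_{k,n}=\sum_Y\frac1{H(Y)}\prod_\square c^2\,(c+\theta-1).
\end{equation}
In $Z_{k,n}$ we take $a_1=1+\theta(k-1)$ and $a_2=-\theta k$, and sum over pairs with $n$ boxes in total such that $Y^1$ has at most $k$ rows. Our result is
\begin{equation}\label{main}
\boxed{\;E_\beta(\xi,s)=1+(\xi-1)s+\sum_{k\ge2}\sum_{n\ge0}A_{k,n}\,s^{d_k+n},\qquad A_{k,n}=T_k(\xi)\,B_k\,Z_{k,n}\,(-i\pi\beta)^n .\;}
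\end{equation}

Each term is meromorphic in $\re\beta>0$, with poles only at rational $\beta$. To say how the terms are summed, call $R>0$ \emph{admissible} if its distance to every exponent $d_k+n$ is at least $1/R$. An interval $[m,m+1]$ contains $O(\sqrt m)$ exponents, so it contains admissible numbers when $m$ is large.

\vskip 0.2cm
\noindent{\bf Theorem.} {\it Let $\beta>0$.
\begin{enumerate}
\item[(i)] If $\beta$ is rational, the sum of the terms of \eqref{main} that share an exponent $\rho$ has a removable singularity at $\beta$. Its value is $s^\rho$ times a polynomial in $\log s$. These terms are always merged in this way.
\item[(ii)] Let $S_R(s)$ be the sum of the terms $A_{k,n}s^{d_k+n}$ with $d_k+n<R$. For every $L$ there are $C$ and $R_0$ such that, for $0<s\le L$, complex $|\xi|\le L$ and admissible $R\ge R_0$,
\begin{equation}\label{error}
\big|E_\beta(\xi,s)-1-(\xi-1)s-S_R(s)\big|\le\big(Cs/\sqrt R\,\big)^R .
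\end{equation}
\item[(iii)] If $\beta$ is not a Liouville number, \eqref{main} converges absolutely for all $s>0$ and $\xi\in\mathbb C$. On the other hand, for a dense $G_\delta$ set of $\beta$ its terms at $\xi=0$ are unbounded for every $s>0$.
\item[(iv)] $E_\beta(\xi,s)$ extends holomorphically to the Riemann surface of $\log s$, and the limit in (ii) may be differentiated term by term in $s$ and $\xi$. The gap probability $E_\beta(0,s)$ is an entire function of $s$ if and only if $\beta$ is an integer.
\end{enumerate}}

By \eqref{link}, this answers the question of \cite{MSVV}. For irrational $\beta$ the series begins
\[
F_\beta(x)=1-s+B_2\,s^{2+\beta}(1+\cdots)-\frac{B_3}{\cos\pi\beta}\,s^{3+3\beta}(1+\cdots)+\cdots,\qquad s=\frac1{\pi x}.
\]
The limiting distribution function of the $m$-th largest eigenvalue is the sum of the coefficients of $\xi^0,\dots,\xi^{m-1}$ in \eqref{main}. The level spacing density of ${\rm Sine}_\beta$ is $\partial_s^2E_\beta(0,s)$, and its pair correlation is $\frac12\partial_s^2\partial_\xi^2E_\beta(1,s)$.

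The proof has four parts. We first establish two properties of $H(Y)$. We then show that, at finite $N$, a deformed generating function is a combination of $N+1$ sums over diagrams. Next we compute the coefficients of this combination. Finally we let $N\to\infty$, using complex values of $\beta$ to go around the small denominators.

\head{Sums over Young diagrams:} In this part $Y$ consists of one or two diagrams, and the $a_r$ in \eqref{ch} are arbitrary. The diagram $Y^r$ has at most $N_r$ rows, with $\sum_rN_r=N$. To its row $i\le N_r$ we attach a particle at $a_r+Y_i^r-\theta(i-1)$. We list all the particles as $y_1,\dots,y_N$, and put $y_{ij}=y_i-y_j$ and $b_r=a_r-\theta N_r$.

\sub{Adding a box:} A new box in the row of particle $i$ has $c=y_i$, and moves that particle to $y_i+1$. We claim that, for generic parameters, it multiplies $H$ by
\begin{equation}\label{addbox}
\prod_r(y_i-b_r)(y_i+1-\theta-b_r)\prod_{j\ne i}\frac{y_{ij}\,(y_{ij}+1-\theta)}{(y_{ij}+1)(y_{ij}+\theta)} .
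\end{equation}
Let $u$ be a formal variable and let a star denote $u\mapsto1/u$. Put $K=\sum_\square u^{c}$, $V=\sum_ru^{a_r}$ and $\Lambda=(1-u)(1-u^{-\theta})$. We use the standard identity \cite[Theorem 2.11 and its proof]{NY}
\begin{equation}\label{char}
\sum_\square\sum_{r'}\big(u^{h_{r'}}+u^{1-\theta-h_{r'}}\big)=u^{1-\theta}KV^*+VK^*-\Lambda KK^* .
\end{equation}
Summing geometric series along the rows gives
\[
X:=V-\Lambda K=(1-u^{-\theta})\sum_ju^{y_j}+\sum_ru^{b_r}.
\]
Since $\Lambda=u^{1-\theta}\Lambda^*$, replacing $K$ by $K+u^{y_i}$ increases \eqref{char} by $u^{y_i+1-\theta}X^*+u^{-y_i}X-\Lambda$. Here the terms with $j=i$ cancel $\Lambda$. Now $H$ is the product of the exponents in \eqref{char}, with one minus sign for each pair $(\square,r')$. Multiplying the remaining exponents, with their signed multiplicities, gives \eqref{addbox}.

\sub{Size of the terms:} Let $\theta$ lie in a compact subset of $\re\theta>0$, and let $Y$ have $n$ boxes. Cut each diagram along its diagonal, into horizontal strips $\{(i,j):j\ge i\}$ with $i$ fixed and vertical strips $\{(i,j):i>j\}$ with $j$ fixed. A diagonal has at most $\min(N,\sqrt n)$ boxes, so there are at most $4\sqrt n$ strips in all. Let $\Pi$ be the product of the factorials of their lengths.

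Suppose that each factor of $H$ has modulus at least $\varepsilon$, where $\varepsilon\le1$. Along a strip, $\re h_{r'}$ decreases at every step by at least $\delta=\min(1,\re\theta)$. The $(l+1)$-th smallest value of $|h_{r'}|$ on the strip is thus at least $l\delta/2$. The product over a strip of length $p$ is then at least $\varepsilon C^{-p}p!$, and the same holds for $h_{r'}+\theta-1$. For a pair of diagrams this gives
\begin{equation}\label{lower}
|H(Y)|\ge\varepsilon^{16\sqrt n}\,C^{-n}\,\Pi^4 .
\end{equation}
For the numerators we use $\prod_{l=1}^p(x+l)\le2^{x+p}p!$, valid for integers $x\ge0$. Let $a=1+\max_r|a_r|$. The $l$-th box of a strip has $1+|c|\le C(x+l)$ with $x=\lceil a+\sqrt n\rceil$. If $a\le CN$, it also has $|1+c/(\theta N)|\le C(1+l/N)\le C(x+l)/x$ with $x=\min(N,\lceil\sqrt n\rceil)$. These two observations give, respectively,
\begin{equation}\label{upper}
\prod_\square(1+|c|)\le C^{a^2+n}\,\Pi,\qquad \prod_\square\Big|1+\frac c{\theta N}\Big|\le\frac{C^n\,\Pi}{\min(N,\sqrt n)^n}.
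\end{equation}

\head{The finite $N$ problem:} Fix $N$ and $\xi$. We introduce two auxiliary parameters $\alpha$ and $\eta$, which will be set to zero at the end, and write $\gamma=\eta-1-\alpha-\theta(N-1)$. Consider
\begin{align}
P(t)&=e^{iN\alpha\omega/2}\Big\langle\xi^{\#\{j:\phi_j<\omega\}}\prod_j|e^{i\phi_j}-1|^\alpha|e^{i\phi_j}-e^{i\omega}|^\alpha e^{i\eta\phi_j}\Big\rangle_N,&&t=1-e^{i\omega},\label{P}\\
Q(t)&=\int_{[0,1]^N}\prod_jx_j^\alpha(x_j-t)^\alpha(1-x_j)^\gamma\prod_{i<j}|x_i-x_j|^{2\theta}\,dx,&&t<0.\label{Q}
\end{align}
We allow complex parameters with $\re\alpha>-1$ and $\re\theta>0$. For $Q$ we also require $\re\gamma>0$.

Both functions are jointly analytic in $t$ and the parameters. For $Q$ this is clear. For $P$, order the angles and rescale the arcs $(0,\omega)$ and $(\omega,2\pi)$ to unit length. Each chord becomes $2\sin\frac12(\omega v+(2\pi-\omega)v')$ with $v,v'\in[0,1]$. For $0<\re\omega<2\pi$ this has positive real part, and its modulus is comparable to its value at real $\omega$, locally uniformly. The integral is therefore holomorphic in this strip.

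For $0\le k\le N$ take
\[
N_1=k,\quad N_2=N-k,\quad a_1=2\alpha+1+\theta(k-1),\quad a_2=-\theta k.
\]
Then $b_1=2\alpha+1-\theta$ and $b_2=-\theta N$ do not depend on $k$. With $U(y)=(y-\alpha)(y-\alpha-\eta)$, define
\begin{equation}\label{W}
W_k(t)=(it)^{d_k+2\alpha k}\sum_Y\frac{t^{|Y|}}{H(Y)}\prod_\square U(c)(c-b_1)(c-b_2).
\end{equation}
We exclude the hyperplanes $2\alpha+p+q\theta=0$, where $p,q\in\mathbb Z$ and $|q|\le3N+1$. They are locally finite, so the remaining parameter domain is connected. On this domain no factor of $H$ vanishes, and \eqref{lower} and \eqref{upper} show that \eqref{W} converges for small $|t|$, locally uniformly in the parameters. The exponents $d_k+2\alpha k$ are distinct there, so the Wronskian of $W_0,\dots,W_N$ is not zero.

We shall prove that, throughout this domain and for small $|t|$,
\begin{equation}\label{span}
P=\sum_{k=0}^N\kappa_kW_k,\qquad Q=\sum_{k=0}^N\kappa_k'W_k,
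\end{equation}
with coefficients that are holomorphic in the parameters. For each of the two identities, it suffices to treat a dense set of real $\alpha,\theta,\gamma>1$. Indeed, the Wronskian of $P$ (or $Q$) and $W_0,\dots,W_N$ then vanishes identically by analytic continuation, and Cramer's rule gives the coefficients. In the next two steps we therefore take such real parameters, with $\theta\notin\mathbb Q$ and $\alpha\notin\mathbb Q+\theta\mathbb Q$.

\sub{An equation for the sums:} We sum by parts, as in the discrete loop equations of \cite{BGG}. Write a term of \eqref{W} as a function $w(y)$ of the particle positions. Its power of $t$ is $\sum_iy_i+\theta N(N-1)/2$. Put
\[
D(y)=(y-\theta-b_1)(y-\theta-b_2),\qquad R_i^\pm(y)=\prod_{j\ne i}\frac{y_{ij}\pm\theta}{y_{ij}},
\]
and let $\mathbf e_i$ be the $i$-th unit vector. By \eqref{addbox},
\begin{equation}\label{balance}
w(y+\mathbf e_i)\,D(y_i+1)\,R_i^-(y+\mathbf e_i)=t\,w(y)\,U(y_i)\,R_i^+(y).
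\end{equation}
This remains true at the boundary if $w$ is extended by zero. Indeed, if a box cannot be added to a row, then $R_i^+=0$. If a box cannot be removed, then either $R_i^-=0$, or the row is the empty row number $N_r$ and $D(y_i)=0$.

The function $Q$ has an expansion of the same kind. The Euler integral for the Jack hypergeometric function ${}_2F_1$ \cite{Kaneko}, \cite[Ch.~13]{Forrester} states that, for $t<-1$,
\[
Q(t)={\rm const}\cdot(-t)^{N\alpha}\sum_Y\frac{t^{-|Y|}}{H(Y)}\prod_\square\frac{(c-\alpha)\,(c+\alpha+1+\theta(N-1))\,(c+\theta N)}{c+\alpha+\gamma+2+2\theta(N-1)} .
\]
Here $Y$ is a single diagram with at most $N$ rows, and $a_1=0$. Use the reflected positions $y_i=\alpha-Y_i-\theta(N-i)$. The power of $t$ is again $\sum_iy_i+\theta N(N-1)/2$, and \eqref{addbox} gives
\[
\frac{w(y-\mathbf e_i)}{w(y)}=\frac{D(y_i)\,R_i^-(y)}{t\,U(y_i-1)\,R_i^+(y-\mathbf e_i)},
\]
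which is \eqref{balance}. The boundary terms vanish as before, now using $U(\alpha)=0$ for an empty last row.

Let $\psi(y_i;\hat y)$ be a homogeneous polynomial, symmetric in the remaining variables $\hat y$. By \eqref{balance}, for each of the series $W_0,\dots,W_N,Q$ the sum of $w(y)$ against
\begin{equation}\label{exact}
\sum_i\Big[\psi(y_i;\hat y)D(y_i)R_i^-(y)-t\,\psi(y_i+1;\hat y)U(y_i)R_i^+(y)\Big]
\end{equation}
vanishes. The expression \eqref{exact} is symmetric, so its simple poles cancel and it is a polynomial. Its part of highest degree is $(1-t)\sum_iy_i^2\psi(y_i;\hat y)$. These leading parts span all monomial symmetric polynomials with some exponent at least $2$.

Modulo the polynomials \eqref{exact}, the symmetric polynomials are therefore spanned over $\mathbb C(t)$ by the $N+1$ elementary ones. In particular the first $N+2$ powers of $\sum_iy_i+\theta N(N-1)/2$ are linearly dependent. Inserting this factor amounts to applying $t\,d/dt$. Hence $W_0,\dots,W_N$ and $Q$ solve a common linear differential equation of order at most $N+1$. For $Q$ it extends to all $t<0$ by analyticity. This proves the second identity in \eqref{span}.

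\sub{An equation for the integrals:} This step is Aomoto's argument \cite{Aomoto,FR}. For $0<\phi'-\phi<2\pi$ we have $|e^{i\phi'}-e^{i\phi}|=-i(e^{i\phi'}-e^{i\phi})e^{-i(\phi+\phi')/2}$. With $x_j=1-e^{i\phi_j}$, it follows that $P$, like $Q$, is a combination with constant coefficients of integrals of
\[
\Omega=\prod_jx_j^\alpha(x_j-t)^\alpha(1-x_j)^\gamma\prod_{i<j}(x_i-x_j)^{2\theta}.
\]
In each integral the variables are ordered along arcs with endpoints in $\{0,t,1\}$, and $\Omega$ vanishes on the boundary. So the symmetric polynomial
\begin{equation}\label{exact2}
\Omega^{-1}\sum_i\partial_{x_i}\big[x_i(x_i-t)(x_i-1)\,\psi(x_i;\hat x)\,\Omega\big]
\end{equation}
integrates to zero against $\Omega$.

The part of \eqref{exact2} of degree $\deg\psi+2$ is $\gamma\sum_ix_i^2\psi(x_i;\hat x)$ plus terms independent of $\gamma$ and $t$. In each degree these parts, together with the elementary polynomial of that degree, therefore span all symmetric polynomials for all but finitely many $\gamma$. Outside a countable set of $\gamma$, the quotient by \eqref{exact2} thus has dimension at most $N+1$ over $\mathbb C(t)$. Moreover, for a symmetric polynomial $f$ we have $\frac d{dt}\int f\Omega=\int(\nabla f)\Omega$, where
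\[
\nabla f=\Omega^{-1}\Big(\partial_t(f\Omega)+\sum_i\partial_{x_i}\Big[\frac{x_i(x_i-1)}{t(t-1)}f\Omega\Big]\Big)
\]
is again a symmetric polynomial. A linear relation among $1,\nabla1,\dots,\nabla^{N+1}1$ gives a nonzero operator $\mathcal L$, of order at most $N+1$ and with polynomial coefficients, such that $\mathcal LP=\mathcal LQ=0$.

\sub{Isolating one exponent:} The parameter $\alpha$ lets us choose how many charges are trapped by a short arc, a mechanism familiar from \cite{FKe}. Fix $k$, and take real $\alpha>-1$ and $\theta>0$ with
\begin{equation}\label{window}
2\alpha+1+2\theta(k-1)<0<2\alpha+1+2\theta k .
\end{equation}
This is an open set, which is nonempty since $\theta$ may be small. On it, $d_k+2\alpha k$ is the smallest of the $N+1$ exponents.

Let $\eta=0$ and take the angles in $(-\pi,\pi)$. At the cost of a factor $\binom Nk$, assume that $\phi_1,\dots,\phi_k$ are the smallest in modulus, and write them as $\omega x_1,\dots,\omega x_k$. A chord from one of them to another point $\phi_j$ is at most $2|\phi_j|$. After division by $\omega^{d_k+2\alpha k}$, the integrand of $P$ is then bounded by a constant times
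\[
\prod_{i\le k}|x_i|^\alpha|x_i-1|^\alpha(1+|x_i|)^{2\theta(k-1)}\ \prod_{j>k}|\phi_j|^{\alpha+2\theta k}|\phi_j-\omega|^\alpha .
\]
By \eqref{window}, the first product is integrable on $\mathbb R^k$ and the second converges in $L^1$ as $\omega\to0$. Dominated convergence gives
\begin{equation}\label{limit}
\lim_{\omega\to0}\frac{P}{\omega^{d_k+2\alpha k}}=\binom Nk\frac{M_{N-k}(\alpha+\theta k)}{(2\pi)^kM_N(0)}\,I_k,
\end{equation}
where
\[
I_k=\int_{\mathbb R^k}\xi^{\#\{i:0<x_i<1\}}\prod_i|x_i|^\alpha|x_i-1|^\alpha\prod_{i<j}|x_i-x_j|^{2\theta}dx,
\]
and $M_m$ is the Morris integral \cite[Ch.~4]{Forrester}
\[
M_m(a)=\int\prod_{j\le m}|1-e^{i\phi_j}|^{2a}\frac{d\phi_j}{2\pi}\prod_{i<j}|e^{i\phi_i}-e^{i\phi_j}|^{2\theta}=\prod_{j=0}^{m-1}\frac{\Gamma(1+2a+j\theta)\,g_{j+1}}{\Gamma(1+a+j\theta)^2\,g_1}.
\]
For $\gamma>0$, the same argument shows that $Q(t)/|t|^{d_k+2\alpha k}$ has a positive limit as $t\to0^-$. Hence no $\kappa_k'$ vanishes identically.

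We can now prove the first identity in \eqref{span}. Return to generic real $\alpha,\theta,\gamma>1$, chosen so that all $\kappa'_k\ne0$. Each $\mathcal LW_k$ is $t^{d_k+2\alpha k}$ times a Laurent series, and these exponents are distinct modulo $1$. So $\mathcal LQ=0$ forces $\mathcal LW_k=0$ for every $k$. The $W_k$ are then a basis of solutions of $\mathcal L$, and $P$ is a combination of them.

\head{The connection coefficients:} From now on $\eta=0$. Since $it\sim\omega$, the coefficient $\kappa_k$ equals the right side of \eqref{limit} on the set \eqref{window}. It remains to compute $I_k$.

\sub{Evaluation of the integral $I_k$:} We use the contour argument of Dotsenko and Fateev \cite{DF}, at generic points of \eqref{window}. Let $J(n_1,n_2,n_3)$ be the integral of the integrand of $I_k$ at $\xi=1$, over ordered points of which $n_1$ lie in $(-\infty,0)$, $n_2$ in $(0,1)$ and $n_3$ in $(1,\infty)$. Then $I_k=k!\sum\xi^{n_2}J(n_1,n_2,n_3)$, and Selberg's formula \cite[Ch.~4]{Forrester} gives
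\begin{equation}\label{selberg}
k!\,J(0,k,0)=\prod_{j=0}^{k-1}\frac{\Gamma(1+\alpha+j\theta)^2\,g_{j+1}}{\Gamma(2+2\alpha+(k+j-1)\theta)\,g_1}.
\end{equation}

Write $[x]=\sin\pi x$. Fix $k-1$ real points, with $n_1,n_2,n_3$ of them in the three intervals. The function $x^\alpha(x-1)^\alpha\prod_j(x-x_j)^{2\theta}$ is holomorphic in the upper half plane, and by \eqref{window} it decays faster than $1/|x|$. Its integral over $\mathbb R$ is therefore zero. We integrate this identity over the fixed points and sum the phases within each interval, which form a geometric series. The result is
\[
X_1+e^{i\pi v}X_2+e^{i\pi(v+v')}X_3=0,\qquad v=\alpha+\theta(n_1+n_2),\quad v'=\alpha+\theta(n_2+n_3),
\]
where $X_r$ is $[\theta(n_r+1)]$ times $J$ with $n_r$ raised by one. The $X_r$ are real, so
\[
X_1:X_2:X_3=[\alpha+\theta(k-1-n_1)]:-[2\alpha+\theta(k-1+n_2)]:[\alpha+\theta(k-1-n_3)].
\]
These ratios determine $J$ up to a common factor. For $n_1+n_2+n_3=k$,
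\begin{equation}\label{J}
J\propto(-1)^{n_1+n_3}\prod_{j=1}^{n_1}\frac{[\alpha+\theta(k-j)]}{[\theta j]}\prod_{j=1}^{n_2}\frac{[2\alpha+\theta(k-2+j)]}{[\theta j]}\prod_{j=1}^{n_3}\frac{[\alpha+\theta(k-j)]}{[\theta j]} .
\end{equation}
Equations \eqref{limit}--\eqref{J} express $\kappa_k$ as an explicit meromorphic function of $(\alpha,\theta)$. By analytic continuation, the expression holds on the whole parameter domain.

\sub{Removing the deformation:} Let $\re\theta>0$ and $\theta\notin\mathbb Q$, and let $\alpha\to0$. For $k\ge2$ the $q$-binomial theorem reads
\begin{equation}\label{qbin}
[z^m]\,p_k(z)=(-1)^m\prod_{j=1}^m\frac{[\theta(k-j)]}{[\theta j]},\qquad [z^m]\,\frac1{p_k(z)}=\prod_{j=1}^m\frac{[\theta(k-2+j)]}{[\theta j]} .
\end{equation}
Comparison with \eqref{J} shows that $I_k/(k!\,J(0,k,0))\to T_k(\xi)$.

Next, at $\alpha=0$ and for $k\ge2$, every factor of $H(Y)$ has the form
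\begin{equation}\label{pq}
p+q\theta,\qquad (p,q)\in\mathbb Z^2\setminus\{(0,0)\},\quad|q|\le2k+n .
\end{equation}
To see that $(p,q)\ne(0,0)$, note that $p\ge1$ or $q\ge1$ unless the box lies in $Y^2$ and $r'=1$. In that case $q\le1-k$, because $Y^1$ has at most $k$ rows. Hence the terms $\kappa_kW_k$ with $k\ge2$ are continuous at $\alpha=0$.

So is $P$, and therefore $\kappa_0W_0+\kappa_1W_1$ has a limit, which is affine in $\xi$. Since $p_k$ has degree $k-1$, \eqref{T} gives $T_k(1)=T_k'(1)=0$. The affine limit is thus fixed by the value and the $\xi$-derivative of $P$ at $\xi=1$. These are $1$ and, by rotation invariance, $N\omega/2\pi$.

Finally, the Morris products telescope:
\[
\frac{M_{N-k}(\theta k)}{M_N(0)}=g_1^k\prod_{j=0}^{k-1}\frac{g_j\,g_{N+j}}{g_{k+j}\,g_{N-j}} .
\]
Put $\omega=2\pi s/N$ and $\sigma=iNt/2\pi=(N/\pi)\,e^{i\pi s/N}\sin(\pi s/N)$. We have shown that, for $\theta\notin\mathbb Q$ and small $s>0$,
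\begin{equation}\label{finite}
E^{(N)}:=\big\langle\xi^{\#\{j:\phi_j<2\pi s/N\}}\big\rangle_N=1+(\xi-1)s+\sum_{k=2}^N\sum_{n\ge0}A^{(N)}_{k,n}\,\sigma^{d_k+n}.
\end{equation}
Here $A^{(N)}_{k,n}$ is obtained from $A_{k,n}$ by restricting $Y^2$ to at most $N-k$ rows, inserting a factor $1+c/(\theta N)$ for each box, and multiplying by
\[
G_{k,N}=\prod_{j=1}^{k-1}\Big(1-\frac jN\Big)\frac{g_{N+j}}{g_{N-j}\,(\theta N)^{2\theta j}} .
\]
As $N\to\infty$ we have $\sigma\to s$, and $A^{(N)}_{k,n}\to A_{k,n}$ locally uniformly in $\theta$ away from the zeros of \eqref{pq}.

\head{The large $N$ limit:} We now prove the Theorem. Let $\theta_0=\beta/2$ be the given value, and let $\theta$ vary in a small closed disc around it. Constants may depend on $\theta_0$ and on bounds for $|\xi|$ and $|\arg\sigma|$.

\sub{A bound on the terms:} Let $\varepsilon\le1$ be the smallest modulus of the numbers \eqref{pq}. Put $\rho=\re d_k+n$, which is comparable to $k^2+n$. We bound the factors of $A_{k,n}^{(N)}$ in turn.
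\begin{itemize}
\item Stirling's formula gives $\log|g_j|=j\re\theta\,\log j+O(j)$. Hence $|B_k|\le C^{k^2}k^{-k^2\re\theta}$.
\item For $0\le x\le2N$ we have $|(\Gamma'/\Gamma)(1+\theta x)-\log(\theta N)|\le C+|\log((1+x)/N)|$. Integrating over $[N-j,N+j]$ bounds the $j$-th factor of $G_{k,N}$ by $C^j$. Hence $|G_{k,N}|\le C^{k^2}$.
\item We have $|\sin\pi x|\ge2\,{\rm dist}(x,\mathbb Z)$ for complex $x$. By \eqref{T} and \eqref{qbin}, $|T_k|\le C^{k^2}\varepsilon^{-k}$.
\item There are at most $C^n$ pairs of diagrams with $n$ boxes. By \eqref{lower} and \eqref{upper}, each contributes at most $C^{k^2+n}\varepsilon^{-16\sqrt n}\min(N,\sqrt n)^{-n}$, since the four powers of $\Pi$ cancel.
\end{itemize}
Using $(\rho/x)^x\le e^{\rho}$ for $x=k^2$ and $x=n$, we obtain
\begin{equation}\label{term}
\big|A^{(N)}_{k,n}\,\sigma^{d_k+n}\big|\le\varepsilon^{-C\sqrt\rho}\Big(\frac{C|\sigma|}{\min(N,\sqrt\rho)}\Big)^{\rho}.
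\end{equation}
The same bound holds for $A_{k,n}$, with $N=\infty$.

\sub{Going around the small denominators:} Let $R$ be large and admissible, and put $r=R^{-3}$. There is a circle $\mathcal C$, centred at $\theta_0$ and of radius between $r$ and $2r$, on which
\[
|\theta-p/q|\ge r/(100q^3)\qquad\text{for all }p\in\mathbb Z,\ q\ge1 .
\]
Indeed, at most $1+6rq\le2q$ fractions with denominator $q$ lie within $3r$ of $\theta_0$. The forbidden radii thus have measure at most $\sum_q4r/(100q^2)<r$.

On and inside $\mathcal C$, each $\rho$ differs from its value at $\theta_0$ by a relative amount at most $2r/\theta_0$. Since $R$ is admissible, the set of $(k,n)$ with $\rho<R$ does not change there. Let $N\ge R$, and let $S_R^{(N)}(\sigma)$ be the part of the double sum in \eqref{finite} over this set.

On $\mathcal C$, the remaining terms have $\varepsilon\ge\rho^{-C}$. By \eqref{term}, each is at most $(C|\sigma|/\sqrt R)^\rho$. So if $R\ge R_0(L)$, the series \eqref{finite} converges uniformly for $|\sigma|\le2L$, and by analyticity in $s$ the identity \eqref{finite} holds for all $0<s\le L$. Since $|\sigma|\le s$, this gives
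\begin{equation}\label{tail}
\big|E^{(N)}-1-(\xi-1)s-S_R^{(N)}(\sigma)\big|\le\big(Cs/\sqrt R\,\big)^R,\qquad\theta\in\mathcal C .
\end{equation}

We claim that $S_R^{(N)}$ has no poles inside $\mathcal C$. The function $E^{(N)}$ is holomorphic in $\theta$. So for every polynomial $f$, \eqref{tail} gives $\oint_{\mathcal C}f(\theta)S_R^{(N)}d\theta=O(s^R)$ as $s\to0$. By the residue theorem, this integral is a finite sum of powers $\sigma^\rho$, with real $\rho<R$, multiplied by polynomials in $\log\sigma$. It must therefore vanish identically in $\sigma$. As $f$ is arbitrary, the claim follows.

By the maximum principle, \eqref{tail} now holds at $\theta_0$. Let $N\to\infty$. Then $S_R^{(N)}(\sigma)\to S_R(s)$ uniformly on $\mathcal C$. The contour integrals vanish in the limit too, so $S_R$ has no poles inside $\mathcal C$, and by Cauchy's formula the convergence also holds at $\theta_0$.

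In particular $E^{(N)}$ is bounded in $N$ at $\theta_0$, for every $\xi$. This gives uniform integrability, and the convergence to ${\rm Sine}_\beta$ yields $E^{(N)}\to E_\beta(\xi,s)$. This proves (ii). The Laurent coefficients at $\theta_0$ of a term with exponent $\rho$ are $s^\rho$ times polynomials in $\log s$. Poles can therefore cancel only among terms with the same exponent, which proves (i).

\sub{Absolute convergence and its failure:} If $\beta$ is irrational and not a Liouville number, then $\varepsilon\ge\rho^{-C}$ at $\theta_0$ itself, and \eqref{term} gives absolute convergence. If $\beta$ is rational, the exponents lie in a lattice whose large midpoints are admissible. Each merged term is then a difference of two consecutive sums $S_R$, and \eqref{error} gives absolute convergence again.

For the other half of (iii), let $k\ge3$ and $\theta=p/(k+1)$, with $p$ prime to $k+1$. By \eqref{qbin}, the denominator of $T_k(0)$ vanishes there. Its numerator $[z^k]\,p_k(z)^2$ is $e^{i\pi\theta k^2}$ times a polynomial in $e^{-2\pi i\theta}$ with integer coefficients. For $p=1$, \eqref{qbin} shows that it is a nonempty sum of terms of the same sign. By Galois conjugation, it is nonzero for every such $p$.

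So $T_k(0)$ has a pole at each of these points. For every $k_0$, the set of $\theta>0$ at which $|T_k(0)B_k|>e^{k^3}$ for some $k\ge k_0$ therefore contains a dense open set. By Baire's theorem, the irrational points common to these open sets form a dense $G_\delta$. There the terms with $n=0$ are unbounded for every $s>0$.

\sub{Dependence on $s$:} Let $R<R'\le R+2$ be admissible. The circle chosen for $R$ also serves for $R'$. The difference $S_{R'}-S_R$ has no poles inside it, for any value of $\log s$. By \eqref{term} and the maximum principle, it is at most $(C/\sqrt R)^R$ at $\theta_0$ when $|s|$, $|\arg s|$ and $|\xi|$ are bounded. This gives the holomorphic extension and justifies differentiation.

If $\beta$ is an integer, the circular weight is a trigonometric polynomial in the half angles once these are ordered. So $E^{(N)}$ is entire in $s$, and is analytic in $\sigma$ near $0$. By \eqref{tail} at $\theta_0$, $S_R^{(N)}(\sigma)$ is then a polynomial of degree less than $R$. So is its limit $S_R$, and the uniform convergence just proved shows that $E_\beta$ is entire. If $\beta$ is not an integer, (ii) gives $E_\beta(0,s)=1-s+B_2s^{2+\beta}+o(s^{2+\beta})$ with $B_2>0$, which is not analytic at $0$. This proves (iv) and completes the proof.

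\head{Comparison with known expansions:} The first coefficients can be computed by hand. Since $E_\beta$ is real for real $\xi$, the Theorem implies that $Z_{k,n}=0$ for odd $n$. At both $\beta=1$ and $\beta=2$, \eqref{B} gives $B_2=\pi^2/36$. The five pairs of diagrams with two boxes give $Z_{2,2}=3/100$ at $\beta=1$ and $Z_{2,2}=1/75$ at $\beta=2$. At $\beta=1$ we also have $B_3=\pi^4/8100$ and $T_3(0)=1$. Thus
\begin{align*}
E_1(0,s)&=1-s+\frac{\pi^2s^3}{36}-\frac{\pi^4s^5}{1200}+\frac{\pi^4s^6}{8100}+\cdots,\\
E_2(0,s)&=1-s+\frac{\pi^2s^4}{36}-\frac{\pi^4s^6}{675}+\cdots,
\end{align*}
in agreement with the classical expansions \cite{Mehta}.

The cancellation of poles provides a check outside the classical values. At $\beta=1/2$ the terms $(k,n)=(3,0)$ and $(2,2)$ share the exponent $9/2$. For $\xi=0$, their coefficients have residues $B_3/\pi$ and $-\pi^2B_2/336$ in $\beta$. These cancel, because \eqref{B} gives $B_3/B_2=\pi^3/336$. They leave the term $(2B_3/\pi)\,s^{9/2}\log s$ in $E_{1/2}(0,s)$.

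\vskip 0.3cm
To summarize, \eqref{link} and \eqref{main} give the distribution of the typical fluctuations of the top Cauchy eigenvalue for every $\beta>0$, together with the full counting statistics of ${\rm Sine}_\beta$ on an interval. Equal powers must be merged when $\beta$ is rational, and admissible cutoffs are used when $\beta$ is a Liouville number. The series is an expansion around the right tail of $f_\beta$, but it converges for all $x>0$. We have not extracted the left tail from it, and it would be interesting to recover the large gap constant of \cite{gap} in this way.

\end{document}
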